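\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\fnl}{f_{\rm NL}}
\newcommand{\Ex}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\cover}{{\rm cover}}
\newcommand{\ml}{\widehat\phi_{\rm ML}}
\newcommand{\bi}{\widehat\phi_{\rm B}}
\newcommand{\Sc}{{\cal S}}
\newcommand{\Ec}{{\cal E}}
\newcommand{\Oc}{{\cal O}}
\newcommand{\Ac}{{\cal A}}
\newcommand{\Bc}{{\cal B}}
\newcommand{\pf}{\noindent{\em Proof: }}
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{result}{Result}

\begin{document}
\title{The best attainable accuracy for $\fnl$ in the exact local model:\\
a sharp threshold for the Cram\'er--Rao bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately $\fnl$ can be estimated from $n$ correlated pixels of
the local model, without expanding the likelihood. For a scale-invariant sky of
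variance $\sigma^2$ there is a sharp threshold at
$|\fnl|\sigma=(6\log n)^{-1/2}$. Below it the Cram\'er--Rao bound is
asymptotically exact, although its regularity conditions fail, and a corrected
bispectrum estimator attains it. Above it the bound is beaten by a power of $n$,
and the maximum likelihood (ML) estimator, which uses one extreme pixel, gives
asymptotically optimal confidence intervals. For spectra
$C_\ell\sim\ell^{-\alpha}$ with $\alpha>2$ and fixed $\fnl$, the best in-fill
error reachable with probability bounded away from zero has order
$n^{-\max\{2,(\alpha+2)/4\}}$. ML attains this order if and only if
$\alpha\le6$, and we construct an estimator that attains it for $\alpha>6$.
The singular regimes rest on a finite-sample inequality valid for every
nonsingular covariance matrix.
\end{abstract}

\section{Introduction}
In the local model of primordial non-Gaussianity the observed pixels are
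\begin{equation}\label{model}
Y_i=U_i+\fnl\,(U_i^2-\sigma^2),\qquad i=1,\dots,n,
\end{equation}
where $U$ is a centered Gaussian vector with known nonsingular covariance
$\Sigma$ and $\Sigma_{ii}=\sigma^2$. We ask how well any procedure can recover
$\fnl$. After rescaling we take $\sigma=1$ and estimate $\phi=\fnl\sigma$.
Throughout, $|\phi|\le\phi_0$ for an arbitrary fixed $\phi_0<1/2$.

Two different answers have been given. Babich \cite{babich} and Creminelli et
al.\ \cite{crem} expand the likelihood in powers of $\phi$. They find that a
suitably normalized bispectrum attains the Cram\'er--Rao (CR) bound, with error
of order $n^{-1/2}$. The expansion discards one root of the quadratic
\eqref{model}. Tenorio \cite{tenorio} keeps both roots and points out that the
likelihood is then unbounded and the CR inequality does not apply. His ML
estimator has mean square error of order $n^{-4}$ in simulations with independent
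pixels, and he leaves the in-fill theory for correlated skies open.

For independent pixels and fixed $\phi$, the error $n^{-2}$ belongs to the
classical theory of densities with a pole \cite[Ch.~VI]{ih}. Later studies of the
bispectrum and the CR bound (e.g., \cite{ksh,skw,cgl}) do not, as far as we know,
account for this pole. We know of no earlier result that locates the boundary
between the two answers or gives the optimal rate in the singular regime for
correlated pixels. We do both.

We compare procedures by their confidence intervals, so that no restriction on
bias is needed. For an interval $\Theta$ of parameter values and a length $h$, let
\[
\cover(\widehat\phi,h)=\frac1{|\Theta|}\int_\Theta
P_\phi(\widehat\phi-h<\phi\le\widehat\phi)\,d\phi,\qquad
\cover^*(h)=\sup_{\widehat\phi}\ \cover(\widehat\phi,h).
\]
No interval of length $h$ can guarantee coverage above $\cover^*(h)$ on $\Theta$.
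If $d(\phi,\phi')$ is the total variation distance between the laws of $Y$, then
\begin{equation}\label{cover}
\cover^*(h)\le\frac h{|\Theta|}+\frac1{|\Theta|}
\int_{\{\phi:\ \phi,\,\phi+h\in\Theta\}}d(\phi,\phi+h)\,d\phi .
\end{equation}
Indeed, let $p_0,p_1,\dots$ be the densities along a grid of spacing $h$ in
$\Theta$. An interval covers at most one grid point, so the coverage
probabilities add up to at most
$\int\max_jp_j\le1+\sum_j\int(p_{j+1}-p_j)_+$. Integrating over the offset of the
grid gives \eqref{cover}.

\medskip\noindent{\bf Example.} For $n$ observations from $N(\theta,1)$ we have
$d(\theta,\theta+h)=2\Phi(h\sqrt n/2)-1$, which is the coverage of the interval
centered at the sample mean. For a unit exponential shifted by $\theta$ we have
$d(\theta,\theta+h)=1-e^{-nh}$, which is the coverage of the interval ending at
the sample minimum. In both cases \eqref{cover} is sharp as $h/|\Theta|\to0$.
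We will see that the local model behaves like the first case below the threshold
and like the second above it.\medskip

Section 2 finds the candidate threshold for independent pixels. Section 3
contains the three main results: the inequality for general covariances
(Result~\ref{any}), the threshold (Result~\ref{thr}) and the in-fill rates
(Result~\ref{fill}). Technical proofs are in the Appendix. We refer to
\cite{vdv} for asymptotic statistics and to \cite{adler} for the concentration,
Sudakov--Fernique and Dudley inequalities. Constants $c,C$ may change from line
to line, and ``whp'' means with probability tending to one.

\section{The toy case}
Replacing $Y$ by $-Y$ changes the sign of $\phi$, so consider $\phi>0$. Put
\[
a=\frac1{2\phi},\qquad W_i=U_i+a,\qquad m_\phi=\phi+\frac1{4\phi},\qquad
\Delta=\min_i|W_i| .
\]
Then $Y_i=\phi W_i^2-m_\phi$. We call the level $U_i=-a$ the {\em fold}. The ML
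estimator of \cite{tenorio} solves $m_\phi=-Y_{(1)}$, where $Y_{(1)}=\min Y_i$:
\[
\ml=\tfrac12\Big(|Y_{(1)}|-\sqrt{Y_{(1)}^2-1}\,\Big)\quad\mbox{if }Y_{(1)}\le-1,
\qquad \ml=\tfrac12\quad\mbox{otherwise}.
\]
Since $m_\phi$ decreases on $(0,1/2)$, we have $\ml\ge\phi$. For $\phi'=\phi+h$
and $a'=1/(2\phi')$ define
\begin{equation}\label{eta}
\eta=\frac{m_\phi-m_{\phi'}}\phi=2ah(aa'-1).
\end{equation}
For $h>0$ we have $ch\le\eta\le2a^3h$. Whatever the covariance, the coverage of
$(\ml-h,\ml]$ at $\phi$ is
\begin{equation}\label{p}
p(\phi,h)=P(\Delta^2<\eta).
\end{equation}

Now let the pixels be independent and let $g$ be the standard normal density.
Then $p(\phi,h)=1-(1-P(W_1^2<\eta))^n$. For fixed $\phi$,
\[
p(\phi,t/n^2)\ \to\ 1-\exp\Big(-2g(a)\sqrt{2a(a^2-1)\,t}\,\Big),
\]
and Result~\ref{any} will show that no procedure does better.

If instead $\phi=\beta/\sqrt{\log n}$, then $ng(a)\asymp n^{1-1/(8\beta^2)}$.
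For $\beta>1/\sqrt8$ the data reach the fold, and ML has error
$n^{-2+1/(4\beta^2)+o(1)}$. This error drops below $n^{-1/2}$ at
$\beta=1/\sqrt6$. It remains to prove that nothing improves on the better of the
two rates, and that the threshold survives the long-range correlations of a
scale-invariant sky.

\section{The general case}
\subsection{PDF and likelihood function}
The density of $Y$ is a sum of $2^n$ terms, one for each choice of the
{\em labels} $\sgn(1+2\phi U_i)$. To prove lower bounds we reveal the labels,
which leaves a single term.

Write $f_\phi(u)=u+\phi(u^2-1)$ and $Q=\Sigma^{-1}$. Let $\tau^2\le1$ be the
smallest eigenvalue of $\Sigma$. Scalar functions act on vectors coordinatewise.
Let $u+D(u)$ be the solution $u'$ of $f_{\phi'}(u')=f_\phi(u)$ for which
$1+2\phi'u'$ has the sign of $1+2\phi u$. Under $P_\phi$, the likelihood ratio
$\Lambda$ of $\phi'$ against $\phi$ for the labeled data is zero if some $D(U_i)$
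does not exist. Otherwise a change of variables gives
\begin{equation}\label{LR}
\log\Lambda=-D(U)^tQU-\tfrac12D(U)^tQD(U)+\sum_i\log(1+D'(U_i)).
\end{equation}
Revealing the labels can only increase the distance, so
$d(\phi,\phi')\le\Ex(1-\Lambda)_+$. For $\phi,\phi'>0$, with $w=u+a$ and
$\kappa=\sqrt{a'/a}$,
\begin{equation}\label{D}
D(u)=(a-a')+(\kappa-1)w+\kappa s(w),\qquad s(w)=\sgn(w)\sqrt{w^2-\eta}-w .
\end{equation}
Here $|s(w)|\le|\eta|/|w|$ for $w^2\ge|\eta|$, and $|s'(w)|\le|\eta|/w^2$ for
$w^2\ge4|\eta|$.

For a scalar function $q$ define
\[
\Sc(q)=q(U)^tQU-\sum_iq'(U_i),\qquad \Ec(q)=q(U)^tQ\,q(U)+\sum_iq'(U_i)^2 .
\]
Gaussian integration by parts gives, for Lipschitz functions or smooth functions
with polynomially bounded derivatives,
\begin{equation}\label{stein}
\Ex[\Sc(q)F(U)]=\Ex[q(U)\cdot\nabla F(U)],\qquad \Ex\,\Sc(q)^2=\Ex\,\Ec(q).
\end{equation}

\subsection{Maximum likelihood estimates}
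Put $K=ng(a-1)$. The density of each $W_i$ on $[-1,1]$ is at most $K/n$, so
$P(\Delta\le r)\le2Kr$ for $r\le1$.

\begin{result}[any covariance]\label{any}
There are $c,C>0$, depending only on $\phi_0$, such that for every nonsingular
correlation matrix $\Sigma$ and all $0<\phi<\phi+h\le\phi_0$ with $\eta\le c$,
\begin{align}
0\le d(\phi,\phi+h)-p(\phi,h)&\le C\,\frac\eta\tau
\Big(\sqrt n+aK\log\frac1\eta\Big),\label{main1}\\
d(\phi,\phi+h)&\le C\big(\eta\max\{n^2,n/\tau\}\big)^{2/5}.\label{main2}
\end{align}
\end{result}

By \eqref{cover}, the ML interval is nearly optimal whenever $h/|\Theta|$ and the
right side of \eqref{main1} are small. The proof uses the sign of the singular
Jacobian in \eqref{LR}, so no limit theorem for the pixels near the fold is needed.

\medskip\pf The event $\{Y_{(1)}<-m_{\phi'}\}$ has probability $p(\phi,h)$ under
$\phi$ and zero under $\phi'$. Hence $d\ge p$.

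Fix $r\in[2\sqrt\eta,1]$. Let $s_0$ equal $s$ outside $[-r,r]$ and be linear
inside. Define $D_0$ by \eqref{D} with $s_0$ in place of $s$, and put $D_1=D-D_0$.
From \eqref{eta} and $a-a'=2aa'h$ we get $a-a'\le C\eta/a$ and
$1-\kappa\le C\eta/a^2$. Therefore
\[
|D_0(u)|\le C\eta(1+|u|)+\frac\eta{\max\{|w|,r\}},\qquad
|D_0'(u)|\le C\eta+\frac\eta{\max\{|w|,r\}^2}\le\frac12 .
\]
Integrating, and using $\|Q\|=\tau^{-2}$,
\begin{equation}\label{energy}
\Ex\,\Ec(D_0)\le C\eta^2\Big(\frac n{\tau^2}+\frac K{r\tau^2}+\frac K{r^3}\Big).
\end{equation}
For $\sqrt\eta<|w|<r$ we have $s'>0>s_0'$. Thus $D'\ge D_0'$ and
$\log(1+D')\ge D_0'-D_0'^2$. On $\{\Delta^2>\eta\}$, \eqref{LR} now gives
\begin{equation}\label{onesided}
-\log\Lambda\le|\Sc(D_0)|+\Ec(D_0)+|D_1(U)^tQU|+\tau^{-2}|D_1(U)|^2 .
\end{equation}
We use $(1-\Lambda)_+\le\min\{1,(-\log\Lambda)_+\}$. By \eqref{stein}, the first
two terms of \eqref{onesided} contribute at most $2(\Ex\,\Ec(D_0))^{1/2}$ to
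$\Ex(1-\Lambda)_+$.

For \eqref{main1} take $r=1$. That contribution is then at most
$C\eta\sqrt n/\tau$. After truncation at one, the last two terms are at most
\[
\sum_i|D_1(U_i)|\,\big(|(QU)_i|+1/\tau\big).
\]
The variable $(QU)_i$ has variance $Q_{ii}\le\tau^{-2}$ and covariance one with
$U_i$, so $\Ex[\,|(QU)_i|\mid U_i]\le|U_i|+1/\tau$. Also $|D_1|\le\eta/|w|$ for
$\sqrt\eta<|w|<1$, and $D_1=0$ for $|w|\ge1$. The expectation of the sum on
$\{\Delta^2>\eta\}$ is therefore at most $CaK\eta\log(1/\eta)/\tau$. The
complementary event has probability $p(\phi,h)$. This proves \eqref{main1}.

For \eqref{main2} put $\epsilon=\eta\max\{n^2,n/\tau\}$. We may assume
$\epsilon\le2^{-10}$, and then $r=\epsilon^{2/5}/n$ is admissible. On
$\{\Delta>r\}$ the $D_1$ terms vanish. Since $K\le n$, \eqref{energy} gives
$d\le2nr+C\epsilon(nr)^{-3/2}\le C\epsilon^{2/5}$.\done

\subsection{Performance for small $\phi$}
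Our main example is the following {\em sky of index $\alpha\ge0$}. Let $X$ be an
isotropic Gaussian field on the sphere with spectrum $C_\ell=s_\ell/Z$ for
$0\le\ell\le L$. Here $s_\ell>0$ is a fixed sequence with
$s_\ell\sim\ell^{-\alpha}$, and $Z$ makes the variance one. Put $U_i=X(x_i)$.
The pixels $x_i$ are at least $c_1/\sqrt n$ apart, and every point of some fixed
cap is within $c_2/\sqrt n$ of a pixel. They are otherwise arbitrary, so masks are
allowed. We take $A\sqrt n\le L\le2A\sqrt n$, with $A$ a sufficiently large
constant, which makes $\Sigma$ nonsingular. The scale-invariant Sachs--Wolfe
spectrum $1/\ell(\ell+1)$, with any positive monopole, has $\alpha=2$.

Only four properties are used. Write $\circ$ for the entrywise product and
$\preceq$ for the positive semidefinite order.
\begin{itemize}
\item[(C1)] $\tau=n^{-o(1)}$.
\item[(C2)] ${\bf1}^tQ{\bf1}\le Cn$, and $\Sigma^{\circ k}\preceq Ck^C\Sigma$ for
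all $k\ge1$.
\item[(C3)] $\|\Sigma\|$ and $\|\Sigma^{1/2}(Q\circ\Sigma)\Sigma^{1/2}\|$ are $o(n)$.
\item[(C4)] $\Ex\max_iU_i\sim\sqrt{2\log n}$. For each $\delta>0$ there is $c>0$
such that, for large $n$, every set $\Ac$ of pixels has a subset of size at least
$n^{-\delta}|\Ac|$ whose covariance matrix is $\succeq cI$.
\end{itemize}
These clearly hold for independent pixels. They hold for every sky with
$0\le\alpha\le2$ by Result~\ref{sky} in the Appendix.

Let $v(u)=u^2-1$. The bispectrum statistic and its Gaussian variance are
\[
B(y)=v(y)^tQy-2\sum_iy_i,\qquad
I_n=\Ex B(U)^2=2\,\tr(Q\Sigma^{\circ2})+4n .
\]
Thus $B(U)=\Sc(v)$, and $1/I_n$ is the formal CR bound at $\phi=0$. Under (C2),
$I_n\asymp n$.

For $\phi\ne0$ we undo the nonlinearity before computing $B$. Fix a smooth $G$
with $G'>0$, $G(x)=x+x^2$ for $|x|\le0.45$, and $G(x)=x$ for $|x|\ge1$. Put
\[
H_\psi(y)=\psi^{-1}G^{-1}(\psi y+\psi^2),\qquad H_0(y)=y .
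\]
Then $H_\psi(f_\psi(u))=u$ whenever $|\psi u|\le0.45$. Let $\bi$ be the zero of
$\psi\mapsto B(H_\psi(Y))$ in $|\psi|\le(\log n)^{-1/4}$, and set $\bi=0$ if there
is no unique zero. This is a nonlinear relative of the improved estimator of
\cite{crem}.

\begin{result}[the threshold]\label{thr}
Assume (C1)--(C4). Let $\Theta=\Theta_n$ be intervals of parameter values.

(a) Suppose $|\phi|\le\beta/\sqrt{\log n}$ on $\Theta_n$, with
$\beta<1/\sqrt6$. For every sequence $\phi\in\Theta_n$ and bounded $t=t_n$, under
$P_\phi$,
\[
\log\frac{dP_{\phi+t/\sqrt{I_n}}}{dP_\phi}
=t\sqrt{I_n}\,(\bi-\phi)-\frac{t^2}2+o_P(1),\qquad
\sqrt{I_n}\,(\bi-\phi)\Rightarrow N(0,1).
\]
If $\sqrt n|\Theta_n|\to\infty$, then for fixed $t>0$,
$\cover^*(t/\sqrt{I_n})\to2\Phi(t/2)-1$. The interval centered at $\bi$ attains
this limit.

(b) Suppose $\phi\sqrt{\log n}\to\beta\in(1/\sqrt6,\infty]$ uniformly on
$\Theta_n$. Put $\gamma=2-1/(4\beta^2)$, so that $\gamma>1/2$. For every sequence
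$\phi\in\Theta_n$,
\[
\ml-\phi=n^{-\gamma+o_P(1)} .
\]
For every sequence of lengths $h_n=o(|\Theta_n|)$,
\[
\cover^*(h_n)-\cover(\ml,h_n)\to0 .
\]
In particular, $\cover^*(h_n)\to0$ if also $h_n\le n^{-\gamma-\epsilon}$ for some
fixed $\epsilon>0$.
\end{result}

Part (a) is local asymptotic normality of the exact model. By the
H\'ajek--Le Cam theorem \cite[Ch.~8]{vdv}, no estimator, shrunk or not, has local
asymptotic minimax mean square error below $1/I_n$. This remains true for
$1/\sqrt8<\beta<1/\sqrt6$, where the data already reach the fold. Part (b)
includes every fixed $\phi\in(0,1/2)$, with $\gamma=2$.

\medskip\pf The two limits in (a) are Result~\ref{lan}. They imply
$d(\phi,\phi+t/\sqrt{I_n})\to2\Phi(t/2)-1$ along every sequence, hence uniformly.
Now apply \eqref{cover}.

In (b) we have $a=(\lambda+o(1))\sqrt{2\log n}$ with
$\lambda^2=1/(8\beta^2)$. Thus $K=n^{\gamma/2+o(1)}$ and $\eta=h\,n^{o(1)}$.
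Result~\ref{dist} gives $\Delta^2=n^{-\gamma+o_P(1)}$, and the rate of $\ml$
follows from \eqref{p}.

Fix $0<\epsilon<\min\{\gamma-1/2,\gamma/2\}$. If $h_n>n^{-\gamma+\epsilon}$, the
coverage of the ML interval tends to one. If $h_n\le n^{-\gamma+\epsilon}$, the
right side of \eqref{main1} is at most
\[
n^{-\gamma+\epsilon+o(1)}\,(n^{1/2}+n^{\gamma/2})\to0,
\]
uniformly on $\Theta_n$. Now apply \eqref{cover}.\done

\subsection{In-fill asymptotics for smoother skies}
For $\alpha>2$ the sky has a continuous limit, which misses the fold with
positive probability. When it meets the fold, smoothness can supply information
that ML ignores.

\begin{result}[in-fill rates]\label{fill}
Consider a sky of index $\alpha>2$ and a fixed compact interval
$\Theta\subset(0,1/2)$. Put $r_n=n^{-\max\{2,(\alpha+2)/4\}}$.

(a) If $h_n=o(r_n)$, then $\cover^*(h_n)\to0$.

(b) There are $C,p_0>0$ and an explicit estimator $\widehat\phi$ with
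$P_\phi(|\widehat\phi-\phi|\le Cr_n)\ge p_0$ for all $\phi\in\Theta$ and large
$n$. For $\alpha\le6$ one can take $\ml$.

(c) If $\alpha<6$ and $h_n=O(n^{-2})$, then
$\cover^*(h_n)-\cover(\ml,h_n)\to0$. If $\alpha>6$, then $(\ml-\phi)/r_n\to\infty$
in probability.

(d) If $h_n=o(n^{-1/2})$, then $\limsup\cover^*(h_n)<1$.
\end{result}

\pf Here $\eta\asymp h$, $K\asymp n$, and $\tau\ge cn^{(2-\alpha)/4}$ by
Result~\ref{sky}. So (a) follows from \eqref{main2} and \eqref{cover}. The first
half of (c) follows from \eqref{main1} and \eqref{cover}, and the second from
$p(\phi,h)\le2K\sqrt\eta$.

{\em Part (b).} Consider the pixels in the concentric cap of half the radius.
There are $\asymp n$ of them. Let $N$ count those with $|W_i|\le1/n$, so
$\Ex N\asymp1$. The dipole and monopole give $1-\Sigma_{ij}\ge c\theta_{ij}^2$ and
$1+\Sigma_{ij}\ge c$, where $\theta_{ij}$ is the angular distance. Hence
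$(W_i,W_j)$ has density at most $C/\theta_{ij}$. By separation,
$\sum_{j\ne i}1/\theta_{ij}\le Cn$. So $\Ex N^2\le C$, and Cauchy--Schwarz gives
$P(N>0)\ge2p_0$ for some $p_0>0$. With \eqref{p}, this settles $\alpha\le6$.

Let $\alpha>6$. The idea is to extrapolate $W$ to the coldest pixel from one side
of the fold. Put $\epsilon=n^{-1/2}$ and $\sigma_n=n^{(2-\alpha)/4}\le1/n$, so
that $r_n=\sigma_n/n$. Fix an integer $k>\alpha/2-1$.

In the disc of radius $1/10$ about $(1,0)$, choose a set of points on which
interpolation by polynomials of degree $<k$ is uniquely solvable. In normal
coordinates at $x_i$, rotate this set by the four multiples of $90^\circ$, dilate
by $R\epsilon$, and move each point to the nearest pixel. Unique solvability is
stable under small perturbations (cf.\ \cite{wendland}). For a large constant $R$
we thus obtain four stencils $\{z_j\}$. Each lies within $R\epsilon/8$ of
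$R\epsilon e$, for one of the four axis directions $e$. Each has bounded weights
$\omega_j$ with $q(0)=\sum_j\omega_jq(z_j)$ for all polynomials $q$ of degree $<k$.

The multipole $\ell$ of $X$ has variance $O((1+\ell)^{1-\alpha})$, and each
derivative multiplies its standard deviation by $O(1+\ell)$. By Taylor's formula,
\[
{\rm Var}\Big(W_i-\sum_j\omega_jW_j\Big)\le
C\sum_\ell(1+\ell)^{1-\alpha}\min\{1,((1+\ell)\epsilon)^{2k}\}\le C\sigma_n^2 .
\]
Let $\xi=\nabla X(x_i)$. Since $\alpha>6$, we also have
${\rm Var}(W_j-W_i-\xi\cdot z_j)\le C\epsilon^4$.

Call pixel $i$ {\em good} if $|\xi|\ge1/M$ and, for all four stencils, these two
kinds of residual are at most $M\sigma_n$ and $M\epsilon^2$ in absolute value.
The gradient $\xi$ is nondegenerate and independent of $U_i$. Given $U_i=u$, a
centered jointly Gaussian variable has second moment at most $1+u^2$ times its
variance. So the expected number of pixels that have $|W_i|\le1/n$ and are not
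good is at most $C/M$. Fix $M$ large. With probability at least $p_0$, the coldest
pixel $i$ of the smaller cap is good and has $|W_i|\le1/n$. We work on this event.

Choose the stencil that maximizes $\min_jY_j$. One direction has
$|\xi\cdot e|\ge|\xi|/\sqrt2$, so the chosen stencil has
$|W_j|\ge R\epsilon|\xi|/2$ for all $j$. Within a stencil the $W_j$ differ by at
most $(1/4+o(1))R\epsilon|\xi|$. They therefore have a common sign. Now iterate
\[
\mu_0=Y_i,\qquad \mu_{m+1}=Y_i-\Big(\sum_j\omega_j\sqrt{|Y_j-\mu_m|}\Big)^2 .
\]
Let $e_m=|\mu_m+m_\phi|$, so $e_0\le n^{-2}$. If $e_m=O(n^{-2})$, then
$\sqrt{|Y_j-\mu_m|}=\sqrt\phi\,|W_j|+O(e_m/\epsilon)$. The weighted sum is then
$\pm\sqrt\phi\,W_i+O(\sigma_n+e_m/\epsilon)$, and
\[
e_{m+1}\le\frac Cn\Big(\sigma_n+\frac{e_m}\epsilon\Big)=Cr_n+Cn^{-1/2}e_m .
\]
After $\lceil\alpha\rceil$ steps, $e_m\le Cr_n$. The solution
$\widehat\phi\in(0,1/2)$ of $m_{\widehat\phi}=-\mu_m$ has the required accuracy.

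{\em Part (d).} By Dudley's inequality, the expected supremum of the absolute
value of $X$ minus its monopole is bounded in $n$. The monopole is independent of
the rest and has variance bounded below. Hence $P(\min_iW_i\ge1)\ge c$.

On this event we may replace $D$ in \eqref{LR} by $D_*$, its product with a smooth
cutoff equal to one for $w\ge1$ and zero for $w\le1/2$. Then $D_*/h$ is tame in
the sense of the Appendix. By (C2) and \eqref{tame},
$\Ex\,\Ec(D_*)\le Cnh^2\to0$. By \eqref{stein}, $\log\Lambda\to0$ in probability
on the event. So $d(\phi,\phi+h_n)\le1-c+o(1)$, and \eqref{cover} applies.\done

\section{Summary}
On a scale-invariant sky with $\fnl\sigma=\beta/\sqrt{\log n}$ and
$\beta\ne1/\sqrt6$, the optimal error has exponent
$\max\{1/2,\,2-1/(4\beta^2)\}$. On each side of the threshold an explicit
procedure attains the optimal coverage, constants included. The perturbative and
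the exact analyses are thus each correct in their own range. For $n=10^6$ the
threshold is about $0.11$, far above the observational limit
$3.5\times10^{-3}$ quoted in \cite{babich}. This comparison is only indicative,
since the result is asymptotic in $\log n$.

For smoother skies the fast rate is available only on part of the sample space,
and ML misses it when $\alpha>6$. We have not identified the exact probability of
that part, nor the limit at $\beta=1/\sqrt6$. Our lower bounds persist if noise or
a beam is applied to $Y$, since such processing cannot add information. The
estimators, however, are analyzed only for the exact model \eqref{model} with
known $\Sigma$, and those based on the fold take the sign of $\phi$ as known.

\appendix
\section{Proof of local asymptotic normality}
Call a family of smooth functions $q$ {\em tame} if, for each $j$,
$|q^{(j)}(u)|\le c_j(1+|u|)^{c_j}$ uniformly over the family. If $q_k$ are the
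orthonormal Hermite coefficients of $q$, then
$\Ex\,q(U)q(U)^t=\sum_kq_k^2\Sigma^{\circ k}$. Tameness bounds
$\sum_kq_k^2(1+k)^j$ for every $j$. So (C2) gives
\begin{equation}\label{tame}
\Ex\,\Ec(q)\le Cn\qquad\mbox{for tame }q .
\end{equation}

\begin{result}\label{clt}
Under (C2) and (C3), $\Ec(v)/I_n$ and $\nabla B(U)\cdot v(U)/I_n$ tend to one in
$L^2$, and $B(U)/\sqrt{I_n}\Rightarrow N(0,1)$.
\end{result}
\pf We have $\Ec(v)=v(U)^tQv(U)+4|U|^2$, with mean $I_n$. The variance of $|U|^2$
is at most $2n\|\Sigma\|=o(n^2)$. Apart from its mean, $v(U)^tQv(U)$ has
components in the second and fourth Wiener chaoses. Put
$R=\Sigma^{1/2}(Q\circ\Sigma)\Sigma^{1/2}$, so that
$\tr R=\tr(Q\Sigma^{\circ2})\le Cn$. The second-order component has variance
$32\,\tr R^2\le32\|R\|\,\tr R=o(n^2)$. The fourth-order component has variance at
most $24\,\tr[(Q\Sigma^{\circ2})^2]\le Cn$. This proves the first limit.

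Direct differentiation gives $\nabla B(U)\cdot v(U)=\Ec(v)+\Sc(2uv)$. The last
term is $O(\sqrt n)$ in $L^2$ by \eqref{stein} and \eqref{tame}, which proves the
second limit.

Finally, as in \cite{np}, apply \eqref{stein} with $q=v$ and
$F=\exp(isB/\sqrt{I_n})$. The characteristic function $\chi_n$ of
$B(U)/\sqrt{I_n}$ then satisfies $\chi_n'(s)=-s\chi_n(s)+o(1)$ locally uniformly.
Hence $\chi_n(s)\to e^{-s^2/2}$.\done

\begin{result}\label{lan}
Under (C1)--(C3), the two displayed limits in Result~\ref{thr}(a) hold.
\end{result}
\pf Put $h=t/\sqrt{I_n}$. Call a pixel {\em outer} if $|\phi U_i|>0.44$, and let
$\Oc$ be the set of outer pixels. Since $1/(8\phi^2)\ge\frac34\log n$,
\[
\Ex|\Oc|\le2n^{1-0.88^2\cdot3/4}\le2n^{0.42}.
\]
Whp, $\|U\|_\infty\le2\sqrt{\log n}$, and $\|QU\|_\infty$ and
$\|Qv(U)\|_\infty$ are at most $n^{o(1)}$. For the last two, the entries are
polynomials of degree at most two in $U$. Their variances are $Q_{ii}$ and
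$2(Q\Sigma^{\circ2}Q)_{ii}\le CQ_{ii}$, so (C1), exponential tails and a union
bound suffice. We work on this event.

{\em Step 1: a regularized likelihood.} Since $G^{-1}(z)/z$ is smooth with bounded
derivatives, $H_\psi$, $H_\psi^{-1}$ and their $\psi$-derivatives of any fixed
order are tame. Also $c\le H_\psi'\le C$, and $\partial_\psi H_\psi=-v$ at
$\psi=0$. Hence
\[
\widetilde D(u):=H_{\phi+h}(H_\phi^{-1}(u))-u=-hv(u)+h(|\phi|+|h|)\,q(u)
\]
with $q$ tame, and $c\le1+\widetilde D'\le C$. Define $\widetilde\Lambda$ by
\eqref{LR} with $\widetilde D$ in place of $D$. Expanding the logarithm and using
\eqref{stein}, \eqref{tame} and Result~\ref{clt},
\begin{align*}
\log\widetilde\Lambda&=-\Sc(\widetilde D)-\tfrac12\Ec(\widetilde D)+O_P(n|h|^3)\\
&=tB(U)/\sqrt{I_n}-t^2/2+o_P(1).
\end{align*}

{\em Step 2: the outer pixels are negligible.} At the other pixels
$|(\phi+h)(U_i+\widetilde D(U_i))|<0.45$, so $D$ and $\widetilde D$ agree there,
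with their derivatives. If $|\phi|<0.22/\sqrt{\log n}$, then $\Oc$ is empty.
Otherwise take $\phi>0$ by symmetry. Then $a\asymp\sqrt{\log n}$, and $|\eta|$,
$|a-a'|$ and $|\kappa-1|$ are at most $n^{-1/2+o(1)}$.

Because $\beta<1/\sqrt6$, we have $K\le n^{1/4-2\epsilon}$ for some $\epsilon>0$.
With $r=n^{-1/4+\epsilon}$,
\[
P(\Delta\le r)\le2n^{-\epsilon},\qquad
\Ex\sum_iW_i^{-2}\,1\{r<|W_i|\le1\}\le2K/r\le2n^{1/2-3\epsilon}.
\]
On $\{\Delta>r\}$, formula \eqref{D} applies at every pixel, and
\[
\sum_{i\in\Oc}\big(|D|+|D'|+|\widetilde D|+|\widetilde D'|\big)(U_i)
\le n^{-1/2+o(1)}\sum_{i\in\Oc}(1+W_i^{-2})=O_P(n^{-c})
\]
for some $c>0$. Combine this with $\|QU\|_\infty\le n^{o(1)}$,
$\|Q\|=n^{o(1)}$ and $\Ec(\widetilde D)=O_P(1)$. Each of the three terms of
\eqref{LR} changes by $o_P(1)$ when $D$ is replaced by $\widetilde D$. Thus
$\log\Lambda=\log\widetilde\Lambda+o_P(1)$.

{\em Step 3: the estimator.} Put $\Bc(\psi,\phi)=B(H_\psi(f_\phi(U)))$ and
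$\widehat U=H_\phi(Y)$. The vectors $e=\widehat U-U$ and
$e'=v(\widehat U)-v(U)$ are supported on $\Oc$, with entries at most $n^{o(1)}$.
Therefore
\[
\Bc(\phi,\phi)-B(U)=e'^tQU+v(U)^tQe+e'^tQe-2\sum_ie_i
\]
is at most $n^{o(1)}|\Oc|=o_P(\sqrt n)$ in absolute value.

Every second partial derivative of $\Bc$ is a finite sum of terms
$q_1(U)^tQq_2(U)$ and $\sum_iq_3(U_i)$ with tame $q_j$. By \eqref{tame} and
Cauchy--Schwarz its $L^1$ norm is at most $Cn$. Put
$\epsilon_n=(\log n)^{-1/4}$. Integrating first in $\phi$ and then in $\psi$,
\[
\Ex\sup_{|\psi|\le\epsilon_n}|\partial_\psi\Bc(\psi,\phi)-\partial_\psi\Bc(0,0)|
\le Cn\epsilon_n .
\]
By Result~\ref{clt},
$\partial_\psi\Bc(0,0)=-\nabla B(U)\cdot v(U)=-I_n(1+o_P(1))$. So whp the zero
$\bi$ exists and is unique, and
\[
\sqrt{I_n}\,(\bi-\phi)=B(U)/\sqrt{I_n}+o_P(1)\Rightarrow N(0,1).
\]

{\em Step 4: removing the labels} (cf.\ \cite{lecam}). We have shown that
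$\Lambda-\Lambda^*\to0$ in probability, where
$\Lambda^*=\exp(t\sqrt{I_n}(\bi-\phi)-t^2/2)$ depends only on $Y$. Since
$\Ex\Lambda\le1$ and all limit laws of $\Lambda$ have mean one, $\Lambda$ is
uniformly integrable and $\Ex\Lambda\to1$. Comparing $\Lambda$ in $L^1$ with
$\min\{\Lambda^*,M\}$ for large $M$ gives $\Ex[\Lambda\mid Y]-\Lambda^*\to0$ in
probability. The likelihood ratio of $Y$ is at least $\Ex[\Lambda\mid Y]$ and has
mean at most one, so it also equals $\Lambda^*+o_P(1)$.\done

\section{Proof of the bound on the distance to the fold}
\begin{result}\label{dist}
Assume (C4), and let $a=(\lambda+o(1))b$ with $b=\sqrt{2\log n}$ and
$0\le\lambda<1$. Then $\Delta=n^{-(1-\lambda^2)+o_P(1)}$.
\end{result}
\pf The lower bound follows from $P(\Delta\le r)\le2Kr$. For the upper bound,
take $\delta>0$ so small that $\mu=\lambda/\sqrt{1-\delta^2}$ satisfies
$\mu^2+\delta<1$. Write $U=\sqrt{1-\delta^2}\,V+\delta V'$ with independent copies
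$V,V'$ of $U$. For $\epsilon>0$ let $\Ac=\{i:|V_i+\mu b|\le\epsilon b\}$.

We first show that $|\Ac|\ge n^{1-\mu^2-\epsilon}$ whp, adapting the argument of
\cite[Theorem 1.6]{cdd}. Let $\widetilde V$ be another independent copy, and put
\[
F=-\mu V+\sqrt{1-\mu^2}\,\widetilde V,\qquad
F'=\sqrt{1-\mu^2}\,V+\mu\widetilde V .
\]
These are independent copies of $U$. At the maximizer $i$ of $F$ we have
$F_i=b+o_P(b)$, by (C4) and concentration, and $F_i'=O_P(1)$. Inverting the
transformation, $i\in\Ac$ whp and $\widetilde V_i=\sqrt{1-\mu^2}\,b+o_P(b)$. But
$\widetilde V$ is independent of $\Ac$. By a union bound, its maximum over fewer
than $n^{1-\mu^2-\epsilon}$ pixels is this large with vanishing probability. This
proves the claim.

Given $V$, use (C4) to choose $\Ac'\subset\Ac$ with $|\Ac'|\ge n^{-\delta}|\Ac|$.
On $\Ac'$ we can write $V'=V''+\sqrt c\,\zeta$, where $c=c(\delta)$ and $\zeta$ is
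a standard normal vector independent of $V''$. By Markov's inequality, whp at
least half of the $i\in\Ac'$ have $|V_i''|\le\epsilon b$. Given $V$ and $V''$,
each of these pixels independently satisfies $|U_i+a|\le r$ with probability at
least
\[
c'\,r\,n^{-16\epsilon^2/(c\delta^2)},\qquad r\le1 .
\]
Hence whp
$\Delta\le n^{-(1-\mu^2)+\delta+2\epsilon+16\epsilon^2/(c\delta^2)}$ for small
$\epsilon$. Let $\epsilon\to0$ and then $\delta\to0$.\done

\section{Proof of the conditions for power-law skies}
\begin{result}\label{sky}
A sky of any index $\alpha\ge0$ satisfies (C2) and $\tau^2\ge cnC_L$. If
$\alpha\le2$, it satisfies (C1)--(C4).
\end{result}
\pf Let $\rho$ be the covariance kernel of $X$. The constant $Z$ has order
$L^{2-\alpha}$, $\log L$ or $1$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$.
If the spectra of two isotropic kernels are ordered, so are their matrices on the
pixels.

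Fix a smooth even $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$. Let $\Psi_M$
be the kernel with spectrum $\chi((\ell+\frac12)/M)$. It has diagonal
$\asymp M^2$, and $|\Psi_M|\le CM^2(1+M\theta)^{-3}$ at angular distance $\theta$
\cite{npw}. On a $q$-separated set its off-diagonal row sums are at most
$CM^2(Mq)^{-3}$. So, when $Mq$ exceeds a fixed constant,
\begin{equation}\label{kernel}
cM^2I\preceq\Psi_M\preceq CM^2I .
\end{equation}

{\em (C1).} We have $\Sigma\succeq cC_L\Psi_L\succeq cnC_LI$. The order of $nC_L$
is $1$, $1/\log n$ or $n^{1-\alpha/2}$ in the three cases.

{\em (C2).} The monopole gives ${\bf1}^tQ{\bf1}\le4\pi/C_0\le Cn$. We use two
further facts.

(i) If a spectrum is at most $\theta(1+\ell)^{-\alpha}/Z$ and vanishes beyond
$kL$, its matrix is
$\preceq C\theta(\Sigma+C_L\Psi_{3kL})\preceq C\theta k^2\Sigma$, by
\eqref{kernel}.

(ii) If $\rho_1,\rho_2$ are isotropic covariance kernels and the spectrum of
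$\rho_1$ is at most $\theta$, then that of $\rho_1\rho_2$ is at most
$\theta\rho_2(x,x)$. To see this, write $\rho_2=\sum_j\psi_j\otimes\psi_j$. The
quadratic form of $\rho_1\rho_2$ at $f$ is then at most
$\theta\sum_j\|\psi_jf\|_2^2$.

Given $\ell$ and $k$, split $\rho=\rho_<+\rho_\ge$ at multipole $\ell/k$. The
kernel $\rho_<^k$ has no component at $\ell$, and
$\rho^k-\rho_<^k=\rho_\ge\sum_{j<k}\rho^j\rho_<^{k-1-j}$. By (ii), the spectrum of
$\rho^k$ at $\ell$ is at most $Ck^{1+\alpha}(1+\ell)^{-\alpha}/Z$. By (i),
$\Sigma^{\circ k}\preceq Ck^{3+\alpha}\Sigma$.

From now on $\alpha\le2$, so $Z\to\infty$.

{\em (C3).} By \eqref{kernel}, $\|\Sigma\|\le Cn/Z=o(n)$. Split
$\Sigma=\Sigma_{\rm lo}+\Sigma_{\rm hi}$ at a fixed multipole $\ell_0$. Since
$0\preceq Q\circ\Sigma\preceq\|Q\|I$,
\[
\|\Sigma^{1/2}(Q\circ\Sigma)\Sigma^{1/2}\|\le
\tr\big(Q(\Sigma\circ\Sigma_{\rm lo})\big)+\|Q\|\,\|\Sigma_{\rm hi}\| .
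\]
The variance of the low part tends to zero. Only multipoles $\ge\ell-\ell_0$ of
$\rho$ contribute to $\rho\rho_{\rm lo}$ at $\ell$. By (ii) and (i),
$\Sigma\circ\Sigma_{\rm lo}\preceq o(1)\Sigma$, so the first term is $o(n)$. The
second is at most $CC_{\ell_0}/C_L\le C(L/\ell_0)^\alpha$. This is $o(n)$ if
$\alpha<2$, and at most $Cn/\ell_0^2$ if $\alpha=2$. Let $\ell_0\to\infty$.

{\em (C4), the maximum.} The bound $\Ex\max U_i\le\sqrt{2\log n}$ always holds.
Fix $0<\nu<1$ and let $n^{-\nu/2}\le\theta\le\pi/2$. The multipoles up to
$n^{\nu/2}\log n$ carry variance at most $\nu+o(1)$. The others contribute $o(1)$
to $\rho(\theta)$, by Bernstein's inequality
$|P_\ell(\cos\theta)|\le(\ell\sin\theta)^{-1/2}$. Hence
$\rho(\theta)\le\nu+o(1)$.

Fix $m$. Inside a fixed disc of radius at most $\pi/4$ in the cap, build a tree of
nested discs with $m-1$ generations. The discs of generation $j$ have radius, and
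mutual distance at least, $n^{-j/(2m)}$, and each parent has $\asymp n^{1/m}$
children. Pick a pixel in each final disc. Two pixels that first separate in
generation $j$ satisfy $\Ex(U_i-U_{i'})^2\ge2(m-j)/m-o(1)$.

These increments dominate those of the sums, along the branches, of independent
Gaussian steps of variance $(1-o(1))/m$. Choosing the largest step in each
generation gains $(1-o(1))\sqrt{2\log n}/m$ in expectation. By Sudakov--Fernique,
$\Ex\max U_i\ge(1-1/m-o(1))\sqrt{2\log n}$. Let $m\to\infty$.

{\em (C4), the subsets.} For $\alpha<2$ we already have $\tau\ge c$. Let
$\alpha=2$; we may assume $\delta<1$. Greedy selection gives any set $\Ac$ of
pixels an $n^{\delta/3-1/2}$-separated subset of size at least
$n^{-\delta}|\Ac|$. On this subset, \eqref{kernel} holds for at least
$c\delta\log n$ powers of two $M\le L$. Summing over these $M$, the spectrum of
$\sum_MM^{-2}\Psi_M$ is at most $C(1+\ell)^{-2}$ and vanishes beyond $L$.
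Therefore, on the subset,
\[
\Sigma\succeq\frac cZ\sum_MM^{-2}\Psi_M\succeq c\delta I .
\]
\done
\end{document}
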